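\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\hgt}{\operatorname{ht}}
\title{Boundary value analysis of Markov-modulated reflected random walks in the quarter plane without the simple-contour assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study partially homogeneous Markov-modulated random walks in the quarter plane whose coordinates may increase by arbitrary amounts, but decrease by at most one, each in a single phase of the background process. We assume that the walk without boundaries can return to a service phase strictly south-west of its starting point. The boundary value method of Cohen and Boxma needs two contours derived from the kernel to be simple, and this can fail already for two coupled exponential servers. We prove that the zero set of the kernel in a suitable bidisc is always an annulus, and that its middle circle projects onto two simple analytic contours. This gives the Laplace transform of the time-dependent distribution in terms of conformal mappings, Cauchy integrals and a uniquely solvable finite linear system. The boundary jumps are arbitrary, and no moment, drift or symmetry condition is needed. For an ergodic walk the stationary distribution is a limit of this formula. It is given by the formula itself if the jumps and the stationary distribution have light tails and the interior drift has a negative coordinate. Finally, for coupled processors that both work in each of $d$ operating modes, with service completions that leave the mode unchanged, we prove that the conformal gluing behind the method exists if and only if $d=1$.
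\end{abstract}

\section{Introduction}
The aim of this work is to make the boundary value method unconditional for two-dimensional queues with batch arrivals and a random environment. We consider a Markov process $Z(t)=(X_1(t),X_2(t),J(t))$, with level $(X_1,X_2)\in\mathbb Z_+^2$ and phase $J\in\{0,\dots,N\}$. Upward jumps of the level are unrestricted. Each coordinate decreases by one unit at a time, and does so in one designated phase. Examples are coupled processors with service interruptions, retrial systems with two orbits, and two-queue polling systems.

The balance equations of such a process contain an unknown function of $x$ and an unknown function of $y$. These are related on the zero set of a known function $F(x,y)$, the kernel. To reach a Riemann boundary value problem, one needs a closed curve in that zero set whose projections $S_1$ and $S_2$ on the two coordinate planes are both \emph{simple}. The interiors of $S_1$ and $S_2$ can then be glued into a sphere. We show that such a curve always exists, and we carry the solution through to the end.

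\subsection{Related work}
For nearest-neighbour walks the theory goes back to Malyshev \cite{mal} and to Fayolle and Iasnogorodski \cite{fi}; see \cite{fim}. It uses the fact that the kernel is quadratic in each variable. Cohen and Boxma \cite[Part II]{cb} allowed arbitrary upward jumps by taking the zeros of the kernel with $|x|=|y|$; see also \cite{coh}. Their construction requires the two projections of this set to be simple and smooth, which is not guaranteed for asymmetric walks.

This requirement has stayed in the literature. Dimitriou \cite{dim}, whose paper is our starting point, applied the method to Markov-modulated walks with coupled service rates, together with the power series approximation of \cite{wlb}. He could not establish simplicity, and restricted the boundary value analysis to parameters for which it holds \cite[Section 5.1]{dim}. He also pointed to the index for general boundary rates, and to service in more than one phase, as further obstacles \cite[Remarks 1 and 3]{dim}.

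Kernels of the same type govern discrete harmonic functions. Hoang, Raschel and Tarrago \cite{hrt} proved simplicity for symmetric walks with zero drift. Hoang \cite{hoang} treated asymmetric ones with simplicity as a hypothesis, and gave examples where it fails. For walks with bounded upward jumps and no modulation, Fayolle and Raschel \cite[Theorem 4.4]{fr} announced an integral formula, without proof. We know of no earlier construction of admissible contours for the whole class.

\subsection{Contribution}
\paragraph{Fundamental contribution} The standing assumptions are (A1) and (A2) of Section \ref{sec:mod}.
\begin{enumerate}
\item In a suitable bidisc, the zero set of the kernel is conformally an annulus $1/R\le|\zeta|\le R$. The coordinate $x$ is one-to-one on the outer half of this annulus, and $y$ on the inner half (Theorem \ref{th:ker}). Hence the circle $|\zeta|=1$ gives two simple analytic contours. This circle replaces the set $|x|=|y|$.
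\item We solve the functional equation for arbitrary boundary jumps (Theorem \ref{th:sol}). The time-dependent solution needs no further assumption. The stationary distribution of an ergodic walk follows as a limit, and directly under the light-tail and drift condition (A3). For the time-dependent problem with a common service phase we also compute the index.
\item For coupled processors that both work in $d$ phases, with service completions that do not change the phase, a conformal gluing exists if and only if $d=1$ (Theorem \ref{th:no}). For these models the restriction to one service phase is therefore a true limit of the method.
\end{enumerate}
Conformal gluing \cite{lit}, the solution of a scalar Riemann problem \cite{ga}, and continuation by alternating between the two variables \cite{mal,fim} are classical. The new ingredient is Theorem \ref{th:ker}. It provides the contours, and it also forces the continuation to stop after finitely many steps.

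\paragraph{Applications} The case $N=0$ is the general homogeneous walk of \cite{cb}, in continuous time. The coupled-processor and retrial models of \cite{dim} have one common service phase. The polling model of \cite{sax} with exponential services has two different service phases, and it remains in our class when correlated batch arrivals and phase-type switch-over times are added.

Sections \ref{sec:mod} and \ref{sec:fun} describe the model and its functional equation. Section \ref{sec:ker} studies the kernel, and Section \ref{sec:rbv} solves the equation. Section \ref{sec:no} deals with several operating modes, and Section \ref{sec:app} with coupled processors subject to interruptions. Two auxiliary lemmas are proved in the appendices.

\section{Model description}\label{sec:mod}
Let $E=\mathbb Z_+^2\times\{0,\dots,N\}$, and fix two \emph{service phases} $k_1,k_2$. Put $\delta=1$ if $k_1=k_2$, and $\delta=0$ otherwise. The states in which a server faces an empty queue are
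\[
E_1=\{(i,0,k_2):i\ge\delta\},\qquad E_2=\{(0,j,k_1):j\ge\delta\},
\]
and, when $\delta=1$, the state $E_0=\{(0,0,k_1)\}$. When $\delta=0$ we put $E_0=\emptyset$. Let $E_*$ be the set of all other states. The process $Z$ is a Markov chain on $E$ with generator $Q$, subject to the following assumption.
\begin{itemize}
\item[(A1)] The rate from $(i,j,k)$ to $(i+a,j+b,l)$ is $q_{a,b}(k,l)$ on $E_*$, and $q^{(h)}_{a,b}(l)$ on $E_h$, $h=0,1,2$. The total rates $q(k)$ and $q^{(h)}$ are finite. All jumps have $a,b\ge-1$. For $h=1,2$, the coordinate $X_h$ can decrease only when $J=k_h$ and $X_h>0$.
\end{itemize}
No relation between boundary and interior rates is imposed, and any jump may change the phase.

The \emph{free process} is the chain on $\mathbb Z^2\times\{0,\dots,N\}$ that uses the rates $q_{a,b}(k,l)$ everywhere. We exclude degenerate walks, such as strict priority.
\begin{itemize}
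\item[(A2)] The free process can go from $(0,0,k_2)$ to some $(i,j,k_2)$ with $i<0$ and $j<0$.
\end{itemize}
This holds in particular if the free process is irreducible.

For an initial distribution $\mu$ and $s>0$, let
\[
p_s(e)=\int_0^\infty e^{-st}P(Z(t)=e)\,dt,\qquad e\in E.
\]
Then $p_s(sI-Q)=\mu$. We treat the stationary distribution $\pi$ as the case $s=0$, with $p_0=\pi$ and $\mu=0$. Only in this case do we use a third assumption.
\begin{itemize}
\item[(A3)] $Z$ is irreducible and positive recurrent. The jump rates and $\pi$ have a finite exponential moment. The phase of the free process is irreducible, and the mean drift of its level has a negative coordinate.
\end{itemize}

\section{The functional equations}\label{sec:fun}
Let $\mathbf e_k$ be the unit row vectors indexed by the phases. Define the matrix $\mathbf A$ by
\[
A_{kl}(x,y)=\sum_{a,b}q_{a,b}(k,l)x^ay^b-q(k)1_{\{k=l\}}.
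\]
Let $\mathbf A_h(x,y)$ be the row vector built in the same way from the rates out of $E_h$. Let $\mathbf D$ be the diagonal matrix with entries $x^{1\{k=k_1\}}y^{1\{k=k_2\}}$.

The generating functions $\Pi_k(x,y)=\sum_{i,j}p_s(i,j,k)x^iy^j$ form a row vector $\mathbf\Pi$. Splitting it over $E_*,E_1,E_2,E_0$ gives
\begin{equation}\label{split}
\mathbf\Pi=\mathbf U(x,y)\mathbf D+x^\delta P_1(x)\mathbf e_{k_2}+y^\delta P_2(y)\mathbf e_{k_1}+c\,\mathbf e_{k_1},
\end{equation}
where $\mathbf U,P_1,P_2$ are power series. Here $c=p_s(E_0)$; if $\delta=0$, then $c$ and all terms containing it are absent. Let $\boldsymbol\mu(x,y)$ be the generating function of $\mu$. The equation $p_s(sI-Q)=\mu$ is equivalent to
\begin{equation}\label{fe}
\mathbf U\mathbf M+P_1(x)\mathbf T_1+P_2(y)\mathbf T_2+c\,\mathbf T_0=\boldsymbol\mu,
\end{equation}
where
\[
\mathbf M=\mathbf D(s\mathbf I-\mathbf A),\quad
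\mathbf T_1=x^\delta(s\mathbf e_{k_2}-\mathbf A_1),\quad
\mathbf T_2=y^\delta(s\mathbf e_{k_1}-\mathbf A_2),\quad
\mathbf T_0=s\mathbf e_{k_1}-\mathbf A_0 .
\]
By (A1), these coefficients contain no negative powers of $x$ or $y$. The \emph{kernel} is
\[
F=\det\mathbf M=xy\det(s\mathbf I-\mathbf A).
\]

We work in a bidisc $\Delta=\Delta_1\times\Delta_2=\{|x|<r_1\}\times\{|y|<r_2\}$. A function is called holomorphic, or meromorphic, on a compact set if it is so in a neighbourhood of that set.

\begin{lemma}\label{lem:rad}
Let $s>0$, or let $s=0$ and assume (A3). There are radii $r_1,r_2$ such that all functions in \eqref{fe} are holomorphic on $\overline\Delta$, and
\begin{equation}\label{sub}
\mathbf A(r_1,r_2)\mathbf u<s\mathbf u\quad\text{for some positive column vector }\mathbf u .
\end{equation}
The only solution $(\mathbf U,P_1,P_2,c)$ of \eqref{fe} that is holomorphic on $\overline\Delta$ is the one coming from $p_s$, up to a scalar factor when $s=0$.

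For $s>0$ one can take $r_1=r_2=r<1$ with $\bar q(r^{-2}-1)<s$, where $\bar q$ is the largest total rate. For $s=0$ one can take $r_1,r_2>1$.
\end{lemma}
\begin{proof}
See Appendix \ref{app1}.
\end{proof}
We fix such radii from now on.

\section{Kernel analysis}\label{sec:ker}
\subsection{The classical contours need not be simple}
The contours used in \cite{cb,dim} are the projections of the curve formed by the zeros of the kernel with $0<|x|=|y|\le1$. Consider two coupled exponential servers without modulation. Let the arrival rates be $4$ and $2$, let both full service rates be $7$, and let queue 1 receive the share $w=1/7$ when both queues are busy. The load is $6/7$. At $s=0$ the kernel equation is
\[
4x+2y+\frac1x+\frac6y=13 .
\]
Both $(i/2,1/2)$ and $(-i/2,1/2)$ solve it, so the projection on the $y$-plane is not one-to-one.

Nor is the image a Jordan curve. It is symmetric about the real axis, and a symmetric Jordan curve meets that axis only twice. The image contains $1$, $1/2$, and $(\sqrt{209}-13)/4$, the last point coming from $x=-y$. A different curve is therefore needed.

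\subsection{The zero set is an annulus}
We use only the following two properties of the kernel.

\begin{lemma}\label{lem:ker}
Assume (A1), (A2) and \eqref{sub}.
\begin{enumerate}
\item[(K1)] On the torus $|x|=r_1$, $|y|=r_2$, the function $F$ has no zeros, and it is homotopic to $xy$ through functions without zeros. Hence, for $|x|=r_1$, $F(x,\cdot)$ has exactly one zero $Y(x)$ in $\Delta_2$, and this zero is simple.
\item[(K2)] The function $Y$ does not extend holomorphically to $\Delta_1$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app2}.
\end{proof}

\begin{theorem}\label{th:ker}
Let $F$ be any function that is holomorphic on $\overline\Delta$ and satisfies (K1) and (K2). Let $\Sigma=\{(x,y)\in\overline\Delta:F(x,y)=0\}$.
\begin{enumerate}
\item[(i)] $dF\neq0$ on $\Sigma$, and $\Sigma$ has a biholomorphic parametrization $(x(\zeta),y(\zeta))$ by an annulus $1/R\le|\zeta|\le R$. We have $|x|=r_1$ on $|\zeta|=R$, and $|y|=r_2$ on $|\zeta|=1/R$.
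\item[(ii)] There is $\gamma<1$ such that, for $\zeta_1\ne\zeta_2$,
\begin{equation}\label{gap}
x(\zeta_1)=x(\zeta_2)\ \Rightarrow\ |\zeta_1\zeta_2|\le\gamma,\qquad
y(\zeta_1)=y(\zeta_2)\ \Rightarrow\ |\zeta_1\zeta_2|\ge1/\gamma .
\end{equation}
The same bounds hold when $\zeta_1=\zeta_2$ is a critical point of $x$ or of $y$, respectively.
\item[(iii)] The curves
\[
S_1=\{x(\zeta):|\zeta|=1\},\qquad S_2=\{y(\zeta):|\zeta|=1\}
\]
are simple and analytic. Let $S_1^+,S_2^+$ be their interiors. Then $x$ maps $1\le|\zeta|\le R$ conformally onto $\overline\Delta_1\setminus S_1^+$, and $y$ maps $1/R\le|\zeta|\le1$ conformally onto $\overline\Delta_2\setminus S_2^+$.
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling the variables we may take $r_1=r_2=1$.

\emph{Step 1: normalization.} By (K1), for all $x$ near the unit circle, $F(x,\cdot)$ has exactly one zero $Y(x)$ in $\overline\Delta_2$, and it is simple and lies in $\Delta_2$. So near $|x|=1$ the set $\Sigma$ is the graph of a holomorphic function, and $F_y\ne0$ there. The same holds near $|y|=1$ with the variables exchanged. The singular set $\{F=0,\,dF=0\}\cap\overline\Delta$ is thus a compact analytic subset of $\Delta$, hence finite.

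The normalization $\widetilde\Sigma$ of $\Sigma$ is a compact bordered Riemann surface, possibly disconnected. It has two boundary circles, $\partial_1$ over $|x|=1$ and $\partial_2$ over $|y|=1$. It has no closed component, because $x$ and $y$ would both be constant on it.

\emph{Step 2: a differential form.} Consider on $\widetilde\Sigma$ the meromorphic form
\[
\omega=\frac{dx}{F_y}=-\frac{dy}{F_x}.
\]
It has neither zeros nor poles over the regular points of $\Sigma$. It has a pole at every point over a singular point $(x_0,y_0)$. Indeed, let $\tau$ be a local parameter there, and let $m$ be the smaller of the orders of $x-x_0$ and $y-y_0$ in $\tau$. Then $F_x$ and $F_y$ are $O(\tau^m)$, while one of $dx,dy$ has order exactly $m-1$.

Next we examine the boundary. On $\partial_1$, the value of $\omega$ on the tangent vector $\partial/\partial(\arg x)$ is $ix/F_y(x,Y(x))$. The function $G(x,y)=F(x,y)/(y-Y(x))$ is continuous and has no zeros on $\{|x|=1\}\times\overline\Delta_2$. So $F_y(x,Y(x))=G(x,Y(x))$ has the same winding number as
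\[
G(x,1)=\frac{F(x,1)}{1-Y(x)} .
\]
This number is $1$, by (K1) and $|Y|<1$. Therefore $ix/F_y$ has winding number $0$. The same holds on $\partial_2$.

\emph{Step 3: proof of (i).} We use the Poincar\'e--Hopf formula on a component $C$ of $\widetilde\Sigma$. It says that the number of zeros minus the number of poles of $\omega$ equals $-\chi(C)$ plus the winding numbers of $\omega$ evaluated on the boundary tangents. By Step 2,
\[
\chi(C)=\#\{\text{poles of }\omega\text{ on }C\}\ge0 .
\]
So the component containing $\partial_1$ is a disc or an annulus.

Suppose it is a disc. Then $x$ maps its boundary bijectively onto the unit circle, and so maps the disc conformally onto $\overline\Delta_1$. The function $y\circ x^{-1}$ then extends $Y$, contrary to (K2).

Hence it is an annulus. It contains both boundary circles, so it is all of $\widetilde\Sigma$. Since $\chi=0$, the form $\omega$ has no poles, and $\Sigma$ has no singular points. Map $\Sigma$ conformally onto a round annulus, with $\partial_1$ as the outer circle. The map extends across the analytic boundary by reflection.

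\emph{Step 4: proof of (ii).} Let $x_0$ be a value that $x(\zeta)$ takes at least twice, counting multiplicity. By Step 1, all such values lie in a fixed compact subset of $\Delta_1$. So does the image under $x$ of the inner circle. Hence
\[
\varphi(\zeta)=\frac{x(\zeta)-x_0}{1-\bar x_0x(\zeta)}
\]
satisfies $|\varphi|\le\gamma<1$ on the inner circle, with $\gamma$ independent of $x_0$. On the outer circle $|\varphi|=1$, and $\varphi$ has winding number $1$. If $\zeta_1,\zeta_2,\dots$ are the zeros of $\varphi$, Jensen's formula for the annulus gives
\[
\sum_k\log(R|\zeta_k|)=2\log R+\frac1{2\pi}\int_0^{2\pi}\log|\varphi(e^{i\theta}/R)|\,d\theta\le2\log R+\log\gamma .
\]
All terms on the left are nonnegative. Keeping two of them gives $|\zeta_1\zeta_2|\le\gamma$. The claim for $y$ follows on replacing $\zeta$ by $1/\zeta$, and increasing $\gamma$ if necessary.

\emph{Step 5: proof of (iii).} By (ii), $x$ is one-to-one with nonzero derivative on $1\le|\zeta|\le R$. The image is therefore the closed ring bounded by $S_1$ and the unit circle. The argument for $y$ is the same.
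\end{proof}

\begin{remark}
The circle $|\zeta|=1$ is the set where the harmonic measure of $\partial_1$ in $\Sigma$ equals $1/2$, so it is determined by a linear Dirichlet problem. By \eqref{gap}, every circle $|\zeta|=\rho$ with $\rho$ close to $1$ also has the properties in (iii).
\end{remark}

\section{A Riemann boundary value problem}\label{sec:rbv}
\subsection{Preliminary results}
Since $dF=\operatorname{tr}(\adj\mathbf M\,d\mathbf M)\ne0$ on $\Sigma$, the null space of $\mathbf M$ has dimension one at every point of $\Sigma$. Take a column of $\adj\mathbf M$ that does not vanish identically on $\Sigma$, and divide it by a polynomial in $\zeta$ to remove the common zeros of its entries. This gives a holomorphic column vector $\mathbf v(\zeta)$ that is nowhere zero and satisfies $\mathbf M\mathbf v=0$. On $\Sigma$ put
\[
B_h=\mathbf T_h\mathbf v\quad(h=0,1,2),\qquad f=\boldsymbol\mu\mathbf v .
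\]

\begin{lemma}\label{lem:scal}
Let $P_1,P_2$ be holomorphic on $\overline\Delta_1,\overline\Delta_2$, and let $c\in\mathbb C$. Equation \eqref{fe} has a solution $\mathbf U$ holomorphic on $\overline\Delta$ if and only if
\begin{equation}\label{scal}
B_1(\zeta)P_1(x(\zeta))+B_2(\zeta)P_2(y(\zeta))=f(\zeta)-cB_0(\zeta)\quad\text{on }\Sigma .
\end{equation}
In that case
\begin{equation}\label{U}
\mathbf U=\frac{(\boldsymbol\mu-P_1\mathbf T_1-P_2\mathbf T_2-c\,\mathbf T_0)\adj\mathbf M}{F}.
\end{equation}
Neither $B_1$ nor $B_2$ vanishes identically.
\end{lemma}
\begin{proof}
Multiplying \eqref{fe} by $\mathbf v$ gives \eqref{scal}, and multiplying it by $\adj\mathbf M$ gives \eqref{U}.

Conversely, assume \eqref{scal}. On $\Sigma$ the columns of $\adj\mathbf M$ are multiples of $\mathbf v$. So the numerator in \eqref{U} vanishes on $\Sigma$, and also on its continuation slightly beyond $\overline\Delta$. As $dF\ne0$ there, the quotient is holomorphic on $\overline\Delta$. It satisfies \eqref{fe}.

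If $B_1\equiv0$, every polynomial $P_1$, with $P_2=0$ and $c=0$, gives a solution of the homogeneous equation. This contradicts Lemma \ref{lem:rad}. The same argument applies to $B_2$.
\end{proof}

Replacing $\zeta$ by $\rho\zeta$ with $\rho$ close to $1$, we may assume that $B_1B_2$ has no zeros on $|\zeta|=1$. The annulus becomes $\Omega=\{R_-\le|\zeta|\le R_+\}$. Parts (ii) and (iii) of Theorem \ref{th:ker} remain true with these radii and a new $\gamma<1$.

Glue $\overline{S_1^+}$ to $\overline{S_2^+}$ by identifying $x(\zeta)$ with $y(\zeta)$ for $|\zeta|=1$. Near the seam, $x$ maps the side $|\zeta|<1$ into $S_1^+$, and $y$ maps the side $|\zeta|>1$ into $S_2^+$. So $\zeta$ is a chart there, and the result is a compact Riemann surface of genus zero. By the uniformization theorem there are an analytic Jordan curve $\mathcal L$, with interior $\mathcal L^+\ni0$ and exterior $\mathcal L^-\ni\infty$, and conformal mappings $W_1:S_1^+\to\mathcal L^+$ and $W_2:S_2^+\to\mathcal L^-$, analytic up to the boundary, such that
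\begin{equation}\label{weld}
W_1(x(\zeta))=W_2(y(\zeta))=:W(\zeta),\qquad|\zeta|=1 .
\end{equation}
The point $W(\zeta)$ traverses $\mathcal L$ anticlockwise. For $g$ holomorphic on the unit circle, write
\[
\mathcal C[g](z)=\frac1{2\pi i}\oint_{|\zeta|=1}\frac{g(\zeta)\,W'(\zeta)}{W(\zeta)-z}\,d\zeta,\qquad z\notin\mathcal L .
\]

The next lemma takes us from the contours back to the full discs.

\begin{lemma}\label{lem:cont}
Let $b_1,b_2,g$ be holomorphic on $\Omega$, with $b_1b_2\not\equiv0$. Let $P_1,P_2$ be meromorphic on $\overline{S_1^+},\overline{S_2^+}$, with
\begin{equation}\label{rec}
b_1(\zeta)P_1(x(\zeta))+b_2(\zeta)P_2(y(\zeta))=g(\zeta)
\end{equation}
on $|\zeta|=1$.
\begin{enumerate}
\item[(i)] The functions $P_1,P_2$ extend meromorphically to $\overline\Delta_1,\overline\Delta_2$, and \eqref{rec} holds on $\Omega$. The extensions are obtained by solving \eqref{rec} for $P_1$ where $|\zeta|>1$, and for $P_2$ where $|\zeta|<1$, a bounded number of times.
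\item[(ii)] Suppose $P_1,P_2$ have no poles in $\overline{S_1^+},\overline{S_2^+}$. The extensions are holomorphic if and only if the following conditions hold. At each zero $\zeta_0$ of $b_1$ with $|\zeta_0|>1$, of order $m$, the coefficients of $(\zeta-\zeta_0)^{-1},\dots,(\zeta-\zeta_0)^{-m}$ in $P_1(x(\zeta))$ vanish. At each zero of $b_2$ with $|\zeta_0|<1$, the same holds for $P_2(y(\zeta))$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define a height on each disc. Put $\hgt_h=0$ on $\overline{S_h^+}$, and
\[
\hgt_1(x(\zeta))=\log|\zeta|\quad(|\zeta|\ge1),\qquad \hgt_2(y(\zeta))=-\log|\zeta|\quad(|\zeta|\le1).
\]
This is well defined by Theorem \ref{th:ker}(iii). Let $\varepsilon=-\log\gamma$. Suppose that $|\zeta|>1$ and $y(\zeta)$ has positive height. Then $y(\zeta)=y(\zeta')$ for some $|\zeta'|<1$, and $|\zeta\zeta'|\ge e^{\varepsilon}$ by \eqref{gap}. Hence
\begin{equation}\label{desc}
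\hgt_2(y(\zeta))\le\max\{0,\ \hgt_1(x(\zeta))-\varepsilon\},\qquad|\zeta|\ge1 .
\end{equation}
The symmetric inequality holds for $|\zeta|\le1$.

(i) Suppose both functions have been extended to all points of height at most $u$. By \eqref{desc}, the function $(g-b_2\,P_2\circ y)/b_1$ is meromorphic on the part of $\Omega$ where $0\le\log|\zeta|\le u+\varepsilon$. It equals $P_1\circ x$ on the unit circle. Since $x$ is conformal on this ring, it extends $P_1$ to height $u+\varepsilon$. The same argument extends $P_2$. Heights are bounded, so finitely many steps exhaust both discs. Then \eqref{rec} holds on $\Omega$ by the identity theorem.

(ii) The conditions are clearly necessary. Assume that they hold and that a pole exists. Among all poles of $P_1$ and $P_2$ choose one of least height. This height is positive. By symmetry we may take it to be a pole of $P_1$ at $x(\zeta_0)$, with $|\zeta_0|>1$. By \eqref{desc}, $P_2$ is holomorphic at $y(\zeta_0)$. Then \eqref{rec} shows that $b_1$ vanishes at $\zeta_0$ to at least the order of the pole. The conditions at $\zeta_0$ exclude such a pole.
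\end{proof}

\subsection{Solution of the functional equation}
Let $\kappa$ be the winding number of $B_2/B_1$ along $|\zeta|=1$. Let $n_1$ be the number of zeros of $B_1$ in $1<|\zeta|\le R_+$, and $n_2$ the number of zeros of $B_2$ in $R_-\le|\zeta|<1$, with multiplicity. Define
\[
\Gamma=\mathcal C\!\left[\log\left(-W^{-\kappa}B_2/B_1\right)\right],\qquad
H(z)=\begin{cases}e^{\Gamma(z)},&z\in\mathcal L^+,\\ z^{-\kappa}e^{\Gamma(z)},&z\in\mathcal L^-.\end{cases}
\]
Superscripts $\pm$ denote boundary values from $\mathcal L^\pm$. Put
\[
g_c(\zeta)=\frac{f(\zeta)-cB_0(\zeta)}{B_1(\zeta)H^+(W(\zeta))}.
\]

\begin{theorem}\label{th:sol}
Assume (A1) and (A2). Let $s>0$, or let $s=0$ and assume (A3). Then
\begin{equation}\label{sol}
\begin{gathered}
P_1(x)=\Phi(W_1(x)),\ \ x\in S_1^+,\qquad P_2(y)=\Phi(W_2(y)),\ \ y\in S_2^+,\\
\Phi(z)=H(z)\big(\mathcal C[g_c](z)+\Lambda(z)\big),
\end{gathered}
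\end{equation}
where $\Lambda$ is a polynomial of degree at most $\kappa$, and $\Lambda=0$ if $\kappa<0$. In the rest of the discs, $P_1$ and $P_2$ are obtained from \eqref{scal} as in Lemma \ref{lem:cont}(i). The vector $\mathbf\Pi$ is then given by \eqref{U} and \eqref{split}.

The constant $c$ and the coefficients of $\Lambda$ are the unique solution of the finite linear system consisting of:
\begin{enumerate}
\item[(a)] if $\kappa\le-2$, the equations $\oint_{|\zeta|=1}g_cW^mW'\,d\zeta=0$ for $0\le m\le-\kappa-2$;
\item[(b)] the $n_1+n_2$ conditions of Lemma \ref{lem:cont}(ii), with $b_1=B_1$ and $b_2=B_2$;
\item[(c)] if $s=0$, the normalization $\sum_k\Pi_k(1,1)=1$.
\end{enumerate}
If $k_1=k_2$ and $s>0$, with the radii specified in Lemma \ref{lem:rad}, then $\kappa=n_1+n_2-2$.
\end{theorem}

\begin{proof}
Let $(P_1,P_2,c)$ be a holomorphic solution of \eqref{scal}. Define $\Phi=P_1\circ W_1^{-1}$ on $\mathcal L^+$, and $\Phi=P_2\circ W_2^{-1}$ on $\mathcal L^-$. Then $\Phi$ is holomorphic off $\mathcal L$ and bounded at infinity. By \eqref{weld} it satisfies the Riemann boundary condition
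\begin{equation}\label{riem}
B_1\Phi^++B_2\Phi^-=f-cB_0\qquad\text{at }z=W(\zeta),\ |\zeta|=1 .
\end{equation}
The Plemelj formula gives $H^+/H^-=-B_2/B_1$. So \eqref{riem} is equivalent to
\[
(\Phi/H)^+-(\Phi/H)^-=g_c .
\]
It follows that $\Phi/H-\mathcal C[g_c]$ is entire. Boundedness of $\Phi$ at infinity means $\Phi/H=O(z^\kappa)$. By Liouville's theorem, and the expansion of $\mathcal C[g_c]$ at infinity, the bounded solutions of \eqref{riem} are exactly the functions in \eqref{sol} for which (a) holds. Since $P_1$ and $P_2$ are holomorphic on the full discs, (b) holds too.

Conversely, let $(c,\Lambda)$ satisfy (a) and (b), and define $P_1,P_2$ by \eqref{sol}. The contour and the densities are analytic, so $P_1,P_2$ are holomorphic on $\overline{S_1^+},\overline{S_2^+}$. They satisfy \eqref{scal} on the unit circle. By Lemma \ref{lem:cont} they extend to a holomorphic solution of \eqref{scal}. By Lemma \ref{lem:scal} they give a holomorphic solution of \eqref{fe}.

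The map $(c,\Lambda)\mapsto(P_1,P_2,c)$ is affine and one-to-one. So (a) and (b) are linear equations, and their solutions correspond bijectively to the holomorphic solutions of \eqref{fe}. Lemma \ref{lem:rad} now gives existence and uniqueness, with (c) fixing the scalar factor when $s=0$.

It remains to compute the index when $k_1=k_2=k$ and $s>0$. For $l\ne k$, row $l$ of $\mathbf M\mathbf v=0$ involves no downward jumps. Since $|x|,|y|<1$, it gives
\[
(s+q(l))|v_l|\le q(l)\max_m|v_m| .
\]
So the maximum is attained at $m=k$, and we may normalize $\mathbf v$ by $v_k=1$. This does not change $\kappa$, $n_1$ or $n_2$. On $|x|=r$ we then have
\[
|B_1-(s+q^{(1)})x|\le q^{(1)}<(s+q^{(1)})r .
\]
Hence $B_1$ has winding number $1$ along $|\zeta|=R_+$. Likewise $B_2$ winds as $y$ does along $|\zeta|=R_-$, so its winding number there is $-1$. By the argument principle, their winding numbers along the unit circle are $1-n_1$ and $n_2-1$. The difference is $\kappa=n_1+n_2-2$.
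\end{proof}

\begin{remark}
If $Z$ is irreducible and positive recurrent, then $P(Z(t)=e)\to\pi(e)$, and so
\[
\pi(e)=\lim_{s\downarrow0}s\,p_s(e).
\]
Under (A1) and (A2), Theorem \ref{th:sol} therefore determines the stationary distribution also for heavy tails and for zero drift. Assumption (A3) serves only to put $s=0$ directly into the formula.
\end{remark}

\section{Several operating modes}\label{sec:no}
The solution rests on the pair $(W_1,W_2)$. We now ask whether such a pair survives when service is given in several phases.

Consider a free process with an irreducible phase and with $d\ge1$ \emph{operating modes} $0,\dots,d-1$. Its jumps satisfy $a,b\ge-1$. Downward jumps occur only in operating modes and leave the phase unchanged. There is no jump $(-1,-1)$, and
\[
q_{-1,0}(k,k)>0,\qquad q_{0,-1}(k,k)>0,\qquad k=0,\dots,d-1 .
\]
These are the interior dynamics of \cite{dim}, with $d$ operating modes in place of one. Let $\mathbf D$ have the entry $xy$ in the operating modes and $1$ in the other phases. The kernel is
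\[
F=\det\mathbf M=(xy)^d\det(s\mathbf I-\mathbf A).
\]
Fix $s\ge0$ and radii for which $\mathbf M$ is holomorphic on $\overline\Delta$ and \eqref{sub} holds. Such radii always exist when $s>0$.

A \emph{gluing pair} consists of nonconstant meromorphic functions $W_1$ on $\Delta_1$ and $W_2$ on $\Delta_2$ such that $W_1(x)=W_2(y)$ at all zeros of $F$ in $\Delta$.

\begin{theorem}\label{th:no}
For this model a gluing pair exists if and only if $d=1$.
\end{theorem}
\begin{proof}
If $d=1$, then (A2) holds. Lemma \ref{lem:cont}(i), with $b_1=1$, $b_2=-1$ and $g=0$, extends the functions in \eqref{weld} to a gluing pair.

Conversely, suppose a gluing pair exists. We first look at the origin. In an operating row of $\mathbf M$, the off-diagonal entries vanish to second order there. The diagonal entry is $-q_{-1,0}(k,k)y-q_{0,-1}(k,k)x$ plus terms of higher order. The block of the non-operating phases is invertible at the origin, by \eqref{sub} and diagonal dominance. Hence, with a constant $C_0\ne0$,
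\begin{equation}\label{cone}
F=C_0\prod_{k=0}^{d-1}\big(q_{-1,0}(k,k)y+q_{0,-1}(k,k)x\big)+\text{terms of degree greater than }d .
\end{equation}
So every branch of $F=0$ at the origin has a tangent of finite negative slope.

After a M\"obius transformation, $W_1(0)=W_2(0)=0$. Write $W_1=\xi(x)^m$ and $W_2=\psi(y)^{m'}$, where $\xi$ and $\psi$ are local coordinates. Every branch of $F=0$ lies in the curve $\xi^m=\psi^{m'}$, and the finite nonzero slopes force $m=m'$. That curve consists of $m$ smooth branches whose slopes differ by the $m$-th roots of unity. At most one of these slopes is negative. So $F=0$ has a single, smooth branch at the origin, and by \eqref{cone} the function $F$ vanishes to order $d$ along it.

Let $C$ be the irreducible component of $\{F=0\}\cap\Delta$ containing this branch. By the identity theorem, $F$ vanishes to order $d$ along all of $C$. The curve $C$ is not compact, so by symmetry we may assume that it accumulates on $|x|=r_1$.

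As in Appendix \ref{app2}, $F$ has no zeros on the torus and is homotopic there to $(xy)^d$. So for $x$ in a thin ring $r_1-\epsilon<|x|\le r_1$, the function $F(x,\cdot)$ has no zeros on $|y|=r_2$ and exactly $d$ zeros in $\Delta_2$. Over the interior of this ring, the projection of $C$ is proper and has finite fibres, hence it is onto. Letting $x\to r_1$, we find that $F(r_1,\cdot)$ has only one zero in $\Delta_2$, of multiplicity $d$.

On the other hand, let $\varrho(y)$ be the Perron eigenvalue of $\mathbf A(r_1,y)$ for $0<y\le r_2$. It is a simple eigenvalue, and it is a convex function of $\log y$ by Kingman's theorem \cite{king}. We have $\varrho(r_2)<s$ by \eqref{sub}, and $\varrho(y)\ge A_{00}(r_1,y)\to\infty$ as $y\downarrow0$. So $\varrho(y_0)=s$ for some $y_0\in(0,r_2)$, and convexity gives $\varrho'(y_0)\ne0$. Thus $y_0$ is a simple zero of $F(r_1,\cdot)$, and $d=1$.
\end{proof}

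Theorem \ref{th:no} concerns scalar conformal gluing. It does not exclude exact solutions of another kind for $d\ge2$.

\section{Application: coupled processors with service interruptions}\label{sec:app}
We return to the main model of \cite{dim}, in which $k_1=k_2=0$. Jumps with nonnegative increments, including all changes of phase, have rates that do not depend on the level. In phase $0$, server 1 causes jumps $(-1,j)$, $j\ge0$, at rates $\nu_1(j)$ when only queue 1 is nonempty. Server 2 causes jumps $(i,-1)$, $i\ge0$, at rates $\nu_2(i)$ when only queue 2 is nonempty. When both queues are nonempty, these rates are multiplied by $w$ and $1-w$, respectively, where $0<w<1$.

Assume that $Z$ is irreducible and that the jump rates have an exponential moment. Assume also that the routing is subcritical, in the sense that some $\ell=(\ell_1,\ell_2)$ with positive entries satisfies
\[
\sum_j\nu_1(j)(\ell_1-j\ell_2)=\sum_i\nu_2(i)(\ell_2-i\ell_1)=1 .
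\]
Thus $\ell_1X_1+\ell_2X_2$ is the expected work in the system. Let $\lambda$ be the long-run rate at which the non-service jumps add work, and let $\vartheta_0$ be the stationary probability of phase $0$. Put $\eta=\vartheta_0-\lambda$, and
\[
\alpha_1=\sum_j\nu_1(j)\Big(1-\frac{y^j}{x}\Big),\qquad
\alpha_2=\sum_i\nu_2(i)\Big(1-\frac{x^i}{y}\Big),\qquad
\Theta=\frac{(1-w)\alpha_1+w\alpha_2}{\alpha_1-\alpha_2}.
\]

\begin{corollary}
Under these assumptions, if $\eta>0$, then (A2) and (A3) hold for every $w\in(0,1)$. The stationary generating functions satisfy $\Pi_0(0,0)=\eta$ and
\[
\begin{aligned}
(1-w)\Pi_0(x,0)&=\eta\,\mathcal C[\Theta](W_1(x))+\beta,&&x\in S_1^+,\\
w\,\Pi_0(0,y)&=\eta\,\mathcal C[\Theta](W_2(y))+\beta,&&y\in S_2^+.
\end{aligned}
\]
They are continued to the full discs by
\begin{equation}\label{add}
(1-w)\Pi_0(x,0)-w\,\Pi_0(0,y)=\eta\,\Theta\quad\text{on }\Sigma,
\end{equation}
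and the constant $\beta$ is fixed by $\Pi_0(0,0)=\eta$.
\end{corollary}
\begin{proof}
By irreducibility there is a path from $(1,1,0)$ to $(0,0,0)$. Each of its jumps is also possible for the free process, which gives (A2).

Let $o=(0,0,0)$. The drift of the work depends only on the phase, except at $o$, where it is larger by $1$. Its average over the phases is $-\eta$. Solving the Poisson equation of the phase process gives a function $L=\ell_1X_1+\ell_2X_2+h(J)$ with
\[
QL=-\eta+1_{\{o\}} .
\]
For small $\epsilon>0$, a second-order expansion gives $Qe^{\epsilon L}\le-\tfrac12\epsilon\eta\,e^{\epsilon L}$ away from $o$. By the Foster--Lyapunov criterion, $Z$ is positive recurrent and $e^{\epsilon L}$ is $\pi$-integrable. The mean free drift has scalar product $-\eta$ with $\ell$, so it has a negative coordinate. This proves (A3), and $\pi QL=0$ gives $c=\pi(o)=\eta$.

Subtracting the interior rates from the boundary rates, and using $\mathbf M\mathbf v=0$, we find
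\[
B_1=(1-w)x(\alpha_1-\alpha_2)v_0,\quad
B_2=-wy(\alpha_1-\alpha_2)v_0,\quad
B_0=-(w\alpha_1+(1-w)\alpha_2)v_0 .
\]
By Lemma \ref{lem:scal}, $(\alpha_1-\alpha_2)v_0\not\equiv0$ on $\Sigma$. Since $\Pi_0(x,0)=c+xP_1(x)$ and $\Pi_0(0,y)=c+yP_2(y)$, equation \eqref{scal} becomes \eqref{add}. In particular, $\Theta$ is holomorphic on $\Sigma$. On $\mathcal L$, equation \eqref{add} prescribes the jump of a bounded sectionally holomorphic function. The Plemelj formula and Liouville's theorem give the stated expressions, and Lemma \ref{lem:cont}(i) gives the continuation.
\end{proof}

This has the form of the solution in \cite[Section 5.2]{dim}, but it needs no hypothesis on the contours or on their position relative to the origin. It applies in particular to the example of Section \ref{sec:ker}, where the classical contours fail.

\section{Conclusion}\label{conc}
Under (A1) and (A2), the functional equation of a Markov-modulated walk with arbitrary upward jumps always reduces to a scalar Riemann problem on an analytic contour, for every $s>0$. The same holds for $s=0$ under (A3). The suitable curve is the middle circle of the kernel's zero set. For the coupled processors of Section \ref{sec:no}, the underlying gluing is lost as soon as there is a second operating mode.

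We have not obtained a stationary formula without a limit for heavy tails or zero drift. There the zero set may touch the torus, and its shape near $(1,1)$ would have to be analysed separately.

\appendix
\section{Proof of Lemma \ref{lem:rad}}\label{app1}
By \eqref{split}, a solution of \eqref{fe} that is holomorphic on $\overline\Delta$ corresponds to a complex sequence $p$ with $p(sI-Q)=\mu$ and $\sum|p(i,j,k)|r_1^ir_2^j<\infty$.

Let $s>0$, and choose $r<1$ with $\bar q(r^{-2}-1)<s$. All series in \eqref{fe} have summable coefficients, so they are holomorphic on $\overline\Delta$. A jump lowers $i+j$ by at most $2$. Hence $V(i,j,k)=r^{i+j}$ satisfies $QV\le\bar q(r^{-2}-1)V$, and \eqref{sub} holds with $\mathbf u=(1,\dots,1)^T$.

The difference $p$ of two solutions satisfies $(s+\bar q)p=p(Q+\bar qI)$, and $Q+\bar qI$ has nonnegative entries. Therefore
\[
(s+\bar q)\sum|p|V\le\bar q\,r^{-2}\sum|p|V,
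\]
which forces $p=0$.

Now let $s=0$ and assume (A3). The Perron eigenvalue of $\mathbf A(e^{\theta_1},e^{\theta_2})$ is smooth near $\theta=0$. It vanishes there, and its gradient is the mean drift of the free process. Since the drift has a negative coordinate, this eigenvalue is negative for some arbitrarily small $\theta$ with positive entries. Take $r_h=e^{\theta_h}$, and let $\mathbf u$ be the Perron vector. For small $\theta$, the exponential moments give holomorphy on $\overline\Delta$.

Any holomorphic solution gives a summable $p$ with $pQ=0$. For an irreducible positive recurrent chain with bounded rates, such a $p$ is a multiple of $\pi$. \qed

\section{Proof of Lemma \ref{lem:ker}}\label{app2}
Write $\mathbf A=\mathbf K(x,y)-\operatorname{diag}(q(k))$. On the torus, $|K_{kl}(x,y)|\le K_{kl}(r_1,r_2)$. By \eqref{sub}, for every $\theta\in[0,1]$ the matrix
\[
\operatorname{diag}(s+q(k))-\theta\,\mathbf K(x,y)
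\]
is strictly diagonally dominant once its columns are weighted by $\mathbf u$. It is therefore invertible. This gives a homotopy without zeros from $F$ to a positive multiple of $xy$. The argument principle completes the proof of (K1).

For (K2), give each path of the free process the weight obtained by multiplying $q_{a,b}(k,l)/(s+q(k))$ over its jumps. Let $\mathcal P$ be the corresponding nonnegative one-step operator. By \eqref{sub}, the function $V(i,j,k)=r_1^ir_2^ju_k$ satisfies $\mathcal PV\le\theta_0V$ for some $\theta_0<1$.

Fix $|x|=r_1$, put $y=Y(x)$, and take $\mathbf v\ne0$ with $\mathbf M(x,y)\mathbf v=0$. On the half-plane $j\ge0$ define
\[
\phi(i,j,k)=x^iy^jv_k,
\]
with $0^0=1$. Let $\mathcal H=\{j=0,\ k=k_2\}$. By (A1), the free process cannot leave the half-plane without first visiting $\mathcal H$. The equation $\mathbf M\mathbf v=0$ says that $\phi=\mathcal P\phi$ at all states of the half-plane outside $\mathcal H$.

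Since $|\phi|$ is at most a constant times $V$, we can iterate this identity, and the remainder after $n$ steps is $O(\theta_0^n)$. We obtain the absolutely convergent expansion
\[
y^jv_k=v_{k_2}\sum_{\sigma}\operatorname{weight}(\sigma)\,x^{i(\sigma)} .
\]
The sum runs over the paths $\sigma$ from $(0,j,k)$ that are stopped on first reaching $\mathcal H$, and $i(\sigma)$ is the first coordinate of the endpoint. Taking $j=0$ shows that $v_{k_2}\ne0$. Taking $(j,k)=(1,k_2)$ then expresses $Y(x)$ as a Laurent series with nonnegative coefficients. It remains to find one path $\sigma$ from $(0,1,k_2)$ with $i(\sigma)<0$.

Repeat the path in (A2) periodically. Both coordinates then tend to $-\infty$. By (A1), this infinite path reaches the sets $\{j=-n,\ k=k_2\}$, $n=0,1,\dots$, for the first time in this order. Between some two consecutive first visits, the first coordinate must decrease. A translate of that piece is the required $\sigma$. So the Laurent series of $Y$ contains a negative power of $x$, and (K2) follows. \qed

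\end{document}
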